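# On the Cost of Paying Fairly for Private Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kleinberg, Papadimitriou and Raghavan proposed that people who disclose their preferences be compensated by the Shapley value. That value must be computed from what people say, and they may lie. We ask how closely it, or any other sharing rule, can be delivered when utilities are private, bounded, quasilinear and unverifiable. The *defect* of a mechanism is the worst-case total of its deviations from the rule, the participants' gains from lying, and its deficit.

For surveys whose possible utilities are closed under negation and scaling down, the least achievable defect is the Rademacher complexity of those utilities, up to an absolute constant. No rule that divides the whole surplus and gives nothing to the indifferent does better. The Shapley value attains the bound, through an exactly truthful and budget-balanced mechanism. For arbitrary transactions whose utilities are closed under scaling down, we show that if *any* such rule can be delivered with defect $\delta\le 1/2$ per person, then the Shapley value can be delivered with defect $O(\sqrt{\delta}\log^2(1/\delta))$ per person.

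## 1 Introduction

A person who tells a firm what she wants gives up something of value, and it is now widely held that she should be paid for it. Kleinberg, Papadimitriou and Raghavan [13] suggested how much: regard the transaction as a coalitional game and use a fair allocation, such as the Shapley value. The same prescription has since become standard for valuing data in machine learning [8]. They also hoped that fair compensation would encourage truthful participation. Here there is a difficulty. The information being priced is private, so its owner is the only source of the numbers from which her price is computed.

Is fair compensation then possible at all? And if the Shapley value cannot be delivered, should we look for a less demanding notion of fairness that can?

The implementations of the Shapley value known to us assume some check on what participants say. The bargaining procedures of the Nash program, such as [18], assume that the players know the game. Greco and Scarcello [9] verify declarations after the allocation, and Sim et al. [19] score reports against a validation set under a common Bayesian model. Bei et al. [2] study how well an allocation of goods can approximate the Shapley value for given valuations.

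Without verification, much is known about *total* welfare. Clarke taxes [3] are small per capita in a large random population facing a binary decision [10]. A truthful mechanism can balance its budget and be nearly efficient by ignoring some of the participants [6, 7, 11, 15]. Sample-complexity bounds have also been used to analyze truthful mechanisms [1, 5]. These results do not say which *divisions* of the welfare are attainable.

In this paper we show that, in the worst case and for broad classes of preferences, little is gained by abandoning the Shapley value. We compare it with every rule that distributes the whole surplus and gives nothing to a person whose utility is identically zero. All errors are in expected payoffs, summed over the participants.

Our first setting is the *marketing survey* of [13], extended to arbitrary bounded preferences. An exactly truthful, budget-balanced mechanism delivers the Shapley value with total error $O(R_n)$, where $R_n$ is the Rademacher complexity of the possible preferences of $n$ consumers. No assumption on the margin of the vote is needed.

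Our second setting is a *symmetric* survey, where any possible preference can also be held more weakly or reversed. Here every rule suffers $\Omega(R_n)$, even if we settle for approximate truthfulness. So the Shapley value is the least manipulable rule up to an absolute constant, and the cost of coping with lies has the order of the familiar cost of coping with sampling error.

Our third setting is a *general transaction*, which may mix public choices, private goods and personal recommendations. We assume only that preferences can be held more weakly. The governing quantity is now the value of information in the decision theorist's sense: the gain from learning who is in the market before deciding. If this gain is not negligible per person, no rule can be delivered almost truthfully. If it is negligible, the Shapley value can be.

## 2 Three Settings

### Marketing Survey

Consider a set $N$ of $n\ge2$ consumers and a finite set $A$ of outcomes, or products, one of which will be adopted. Consumer $i$ has a private utility function $u_i$ from a known nonempty set $\mathcal U_i\subseteq[-1,1]^A$. For a lottery $\mu$ on $A$, we write $u_i(\mu)$ for her expected utility. Her payoff is her utility minus her payment. In a *survey*, all the $\mathcal U_i$ equal one set $\mathcal U$.

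Given a profile $u=(u_1,\dots,u_n)$ and weights $w\in\mathbb R^n_+$, let
$$V(w)=\max_{a\in A}\sum_i w_iu_i(a).$$
This function is convex, positively homogeneous, and 1-Lipschitz in the $\ell_1$ norm. The worth of a coalition $S$ is $v(S)=V(\mathbf 1_S)$. Let $a_S$ be an outcome attaining it, with ties broken by a fixed order. Writing $S+i$ and $S-i$ for $S\cup\{i\}$ and $S\setminus\{i\}$, we have
$$u_i(a_{S-i})\le v(S+i)-v(S-i)\le u_i(a_{S+i}).\tag{1}$$

Let $S_t$ contain each consumer independently with probability $t$. By Owen's formula [17], the Shapley value is
$$\phi_i=\int_0^1 m_i(t)\,dt,\qquad m_i(t)=\mathbb E\,[v(S_t+i)-v(S_t-i)].$$
It satisfies $\sum_i\phi_i=v(N)$, and (1) gives $|\phi_i|\le1$.

The game of [13] also has a vendor, whose profit equals the consumers' total utility. A set $S$ of consumers is worth $2v(S)$ with the vendor and zero without him. In that game, the Shapley value of consumer $i$ is $\int_0^1 2t\,m_i(t)\,dt$, and that of the vendor is $2\int_0^1\mathbb E\,v(S_t)\,dt$.

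A *mechanism* maps each reported profile $u$ to a lottery $\mu(u)$ and expected payments $p_i(u)$. The truthful expected payoff is $U_i(u)=u_i(\mu(u))-p_i(u)$. With $\sigma_i$ denoting independent uniform signs, the *Rademacher complexity* of a survey is
$$R_n=\sup_{f_1,\dots,f_n\in\mathcal U}\ \mathbb E\max_{a\in A}\sum_{i=1}^n\sigma_if_i(a).$$

**Proposition 2.1** *Every survey has a randomized mechanism that, for each outcome of its coins, is truthful in dominant strategies and has payments summing to zero, and that satisfies*
$$\sum_i|U_i(u)-\phi_i(u)|\le13R_n\qquad\text{at every profile }u.$$
*There is also such a mechanism for the Shapley value of the game with a vendor. Under it, the vendor's expected payoff is within $13R_n$ of his value.*

In the survey of [13], each $u_i$ is the indicator of a single favorite product. Bounding the maximum over products by the Euclidean norm gives $R_n\le\sqrt n$. So the average error is $O(1/\sqrt n)$, however many products there are and however close the vote.

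We now prove the proposition, starting with three facts about $R_n$.

* It is subadditive in $n$, and nondecreasing by Jensen's inequality.
* Every $f\in\mathcal U$ has $\max f-\min f\le2R_1$.
* For $1\le s\le n$,
$$R_s\le2\sqrt{s/n}\,R_n.\tag{2}$$

To see (2), repeat each of $s$ functions $k=\lfloor n/s\rfloor\ge n/(2s)$ times. Each function is then multiplied by a uniform sign times an independent magnitude. The mean of this magnitude is $\mathbb E|\sigma_1+\dots+\sigma_k|\ge\sqrt{k/2}$, by Khintchine's inequality [20]. Jensen's inequality in the magnitudes gives $R_n\ge\sqrt{k/2}\,R_s$.

The mechanism is a polling mechanism in the sense of [7, 11], with a panel whose size is distributed as in Owen's formula. Let $\rho(t)=1$ in the game without a vendor, and $\rho(t)=2t$ in the game with one.

1. Draw $t\in[0,1]$ with density $\rho$, and then a panel $S=S_t$.
2. Adopt $a_S$.
3. Charge each $i\in S$ her Clarke tax $u_i(a_S)-[v(S)-v(S-i)]$, which is nonnegative by (1).
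4. Divide the proceeds equally among the consumers outside $S$.

If $S=N$, we instead adopt a fixed product and charge nothing. The payments always sum to zero. An outsider's report is ignored. A panelist's payoff is the panel's welfare, with her own term evaluated truly, minus an amount she cannot affect. So truth-telling is dominant.

To bound the error, first pretend that steps 2 and 3 are carried out even when $S=N$, with the taxes discarded in that case. Fix $t\in(0,1)$, and put $\alpha_i=\mathbb E\,u_i(a_{S+i})$ and $\beta_i=\mathbb E\,u_i(a_{S-i})$. By (1), $\beta_i\le m_i\le\alpha_i$.

Before rebates, consumer $i$ expects $tm_i+(1-t)\beta_i$, which falls short of $m_i$ by $(1-t)(m_i-\beta_i)$. The rebates are nonnegative, and their expected total is at most the expected tax revenue $\sum_it(\alpha_i-m_i)$. So, given $t$, the expected payoffs are within $\sum_i(\alpha_i-\beta_i)$ of the vector $(m_i(t))$ in the $\ell_1$ norm.

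Let $b$ be the indicator vector of $S$, and let $b'$ be an independent copy. Then
$$t(1-t)\sum_i(\alpha_i-\beta_i)=\mathbb E\sum_i(b_i-t)u_i(a_S)\le\mathbb E\max_a\sum_i(b_i-b_i')u_i(a).$$
The inequality replaces $a_S$ by a maximum and then applies Jensen's inequality in $b'$. Given the set on which $b$ and $b'$ differ, the differences are independent uniform signs. That set has expected size $2t(1-t)n$. By (2) and the concavity of the square root, the right side is at most $2\sqrt{2t(1-t)}\,R_n$.

For both densities, $\int_0^1\rho(t)/\sqrt{t(1-t)}\,dt=\pi$. The consumers' total error is therefore at most $2\sqrt2\,\pi R_n\le9R_n$. The vendor's value is $\int_0^12t\sum_i\alpha_i\,dt$, and given $t$ he expects to earn $\sum_i(t\alpha_i+(1-t)\beta_i)$. So his error obeys the same bound.

Finally, the event $S=N$ has probability at most $2/(n+2)$. On this event, the pretended and actual payoffs differ by at most $2R_1$ for each consumer, by (1), and by at most $2nR_1$ for the vendor. This adds at most $4R_n$ to each bound and completes the proof.

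### Symmetric Surveys

Could another mechanism, or another notion of fairness, do better? From now on we consider the division of $v(N)$ among the consumers.

A *sharing rule* $x$ assigns a vector $x(u)\in\mathbb R^n$ to each profile. We call it *admissible* if $\sum_ix_i(u)=v(N)$, and $x_i(u)=0$ whenever $u_i=0$. The Shapley value is admissible, and we ask for none of its other properties.

Given a mechanism, let $r_i(u)\ge0$ be the supremum of what consumer $i$ can gain in expectation by misreporting at $u$. The *defect* of the mechanism for the rule $x$ is
$$\sup_u\Big[\sum_i|U_i(u)-x_i(u)|+\sum_ir_i(u)+\Big(-\sum_ip_i(u)\Big)_+\Big].$$
The three terms measure unfairness, temptation and deficit. Let $\Delta(x)$ be the infimum of the defect over all mechanisms.

The sets $\mathcal U_i$ are *scalable* if each is closed under multiplication by numbers in $[0,1]$. A survey is *symmetric* if $\mathcal U$ is closed under multiplication by numbers in $[-1,1]$.

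**Proposition 2.2** *In every symmetric survey, every admissible rule $x$ has $\Delta(x)\ge R_n/162$. Consequently $\Delta(\phi)=\Theta(R_n)$, and $\Delta(\phi)=O(\Delta(x))$ for every admissible $x$, with absolute constants.*

In other words, standard estimates of Rademacher complexity [21] give the order of the unavoidable defect.

* With arbitrary utilities in $[-1,1]$ for $k$ products, where $2\le k\le2^n$, it is $\sqrt{n\log k}$.
* Suppose the products are $\pm1$-valued classifiers of VC dimension $d$, where $1\le d\le n$, and each utility is a private multiple in $[-1,1]$ of the label given to a private point. Then it is $\sqrt{dn}$.

The proof rests on the following lemma, which we shall use again. Its starting point is the virtual-value accounting of Hartline and Roughgarden [12].

**Lemma 2.3** *Suppose the $\mathcal U_i$ are scalable and $x$ is admissible. Fix a profile $u$ and numbers $0<q\le1/3$, $0<\ell<1$ and $\theta\ge0$. Let $z_1,\dots,z_n$ be independent, taking the values $0,\ell,1$ with probabilities $q,q,1-2q$. Put*
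$$\psi(0)=0,\qquad\psi(\ell)=(1-q)\ell,\qquad\psi(1)=q(1-\ell).$$
*Then, with $\psi$ applied coordinatewise,*
$$(q+\theta)\,\mathbb E\,V(z)\le\mathbb E\,V(\theta z+\psi(z))+(1+q+\theta)\,\Delta(x).$$

To prove this, run a mechanism of defect $D$ on the random profile $(z_1u_1,\dots,z_nu_n)$. Let $y_i$ be the value of the unscaled function $u_i$ at the resulting lottery.

Fix $i$ and $z_{-i}$, and write $U(s),r(s),y(s)$ for $U_i,r_i,y_i$ when $z_i=s$. A consumer of intensity $s$ who reports intensity $s'$ obtains $U(s')-(s'-s)y(s')$. Hence
$$U(\ell)-U(0)\le r(0)+\ell\,y(\ell),\qquad U(1)-U(\ell)\le r(\ell)+(1-\ell)\,y(1).$$
Her mean payoff over $z_i$ is
$$U(0)+(1-q)\,[U(\ell)-U(0)]+(1-2q)\,[U(1)-U(\ell)].$$
Substituting the two inequalities and multiplying by $q$, we get
$$q\,\mathbb E\,U(z_i)\le q\,\big(|U(0)|+r(0)+r(\ell)\big)+\mathbb E\,[\psi(z_i)y(z_i)].$$
Since $x_i=0$ when $z_i=0$, the first term on the right is at most $\mathbb E\,[|U_i-x_i|+r_i]$. Averaging over $z_{-i}$ and summing over $i$ gives
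$$q\,\mathbb E\sum_iU_i\le D+\mathbb E\sum_i\psi(z_i)y_i.$$

At every profile $\sum_ix_i=V(z)$. The definition of the defect therefore gives both $\sum_iU_i\ge V(z)-D$ and $\sum_iz_iy_i=\sum_i(U_i+p_i)\ge V(z)-D$. Combining these with the last display,
$$(q+\theta)\,\mathbb E\,V(z)\le\mathbb E\sum_i(\theta z_i+\psi(z_i))\,y_i+(1+q+\theta)D.$$
The sum on the right is at most $V(\theta z+\psi(z))$, which proves the lemma.

For Proposition 2.2, take $q=\ell=1/3$ and $\theta=0$. Then $\psi(\ell)=\psi(1)=2/9$, and the lemma reads
$$\mathbb E\,V(z)-\mathbb E\,V(z')\le4\Delta(x),\qquad z_i'=\tfrac23\,\mathbf 1[z_i\ne0].$$
Let $k=\lfloor n/2\rfloor$ and choose $f_1,\dots,f_k\in\mathcal U$. We use the profile $f_1,-f_1,\dots,f_k,-f_k$, followed by $0$ if $n$ is odd.

In $V(z)$, the coefficient of $f_j$ is $X_j=z_{2j-1}-z_{2j}$. It takes each of the values $\pm\frac13,\pm\frac23,\pm1$ with probability $1/9$, and is zero otherwise. Let $\xi_j$ be the sign of $X_j$ if $|X_j|\ge2/3$, and zero otherwise. Put $Q=\mathbb E\max_a\sum_j\xi_jf_j(a)$.

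Since $\mathbb E[X_j\mid\xi_j]=\frac56\xi_j$, Jensen's inequality gives $\mathbb E\,V(z)\ge\frac56Q$. The coefficient of $f_j$ in $V(z')$ is distributed exactly as $\frac23\xi_j$, so $\mathbb E\,V(z')=\frac23Q$. Thus $\Delta(x)\ge Q/24$.

Since $\mathbb E|\xi_j|=4/9$, Jensen's inequality also gives $Q\ge\frac49\,\mathbb E\max_a\sum_j\sigma_jf_j(a)$. Taking the supremum over the $f_j$ yields $\Delta(x)\ge R_k/54$. As $R_n\le2R_k+R_1\le3R_k$, the lower bound follows. Proposition 2.1 supplies the upper bound.

Admissible rules can be far worse than the Shapley value. Consider the rule of *no compensation*, $x_i=u_i(a_N)$, in a yes-or-no survey where "no" is worth $0$ and "yes" may be worth anything in $[-1,1]$. Let $n=4k+2$. Let half of the consumers value "yes" at $-3/4$, and let each of the others value it at $1/2$ or $1$. The proposal fails when exactly $k$ of them have value $1$, and passes when $k+1$ do.

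These two layers of profiles form a $(k+1)$-regular bipartite graph. Along an edge $u\to u'$, on which consumer $i$ rises from $1/2$ to $1$, we have $U_i(u)+r_i(u)\ge U_i(u')-1/2$. Since $x_i(u)=0$ and $x_i(u')=1$,
$$r_i(u)+|U_i(u)-x_i(u)|+|U_i(u')-x_i(u')|\ge1/2.$$
Summing over the edges gives $\Delta(x)\ge(k+1)/4\ge n/16$. In the same survey $\Delta(\phi)=\Theta(\sqrt n)$.

### General Transactions

Now let the $\mathcal U_i$ be arbitrary scalable sets, which may differ between consumers. An outcome might specify a catalog together with a personal recommendation for everybody. A panel is then of little use, since it has no reason to choose good recommendations for outsiders.

We replace $R_n$ by
$$K=\sup_u\ \big[\,2\,\mathbb E\,v(S_{1/2})-v(N)\,\big].$$
Suppose each consumer is in the market with probability $1/2$. A planner who learns who is in the market obtains $\mathbb E\,v(S_{1/2})$, and one who does not obtains $v(N)/2$. So $K/2$ is the largest possible value of this private information.

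Convexity and the Lipschitz property of $V$ give $0\le K\le n$. In a survey, $K\le R_n$. Additively separable personal choices that affect nobody else contribute nothing to $K$.

**Proposition 2.4** *Suppose the $\mathcal U_i$ are scalable and $K>0$, and let $L=\ln(2en/K)$. Then, with absolute constants:*

*(a) Every admissible rule has $\Delta(x)=\Omega(K/L^2)$.*

*(b) The Shapley value has $\Delta(\phi)=O(L\sqrt{nK})$, by a mechanism that never runs a deficit.*

*Hence, if some admissible rule has $\Delta(x)\le\delta n$ with $0<\delta\le1/2$, then*
$$\Delta(\phi)=O\big(n\sqrt\delta\,\log^2(1/\delta)\big).$$

The last assertion follows from (b) alone if $K\le\delta n$. Otherwise $L\le\ln(2e/\delta)$, and we substitute (a) into (b). The proof of (b) works with any number in $(0,n]$ that bounds $K$ from above, so it also shows that $\Delta(\phi)=0$ when $K=0$.

Along any sequence of scalable transactions, then, three statements are equivalent: $K=o(n)$; some admissible rule has defect $o(n)$; the Shapley value has defect $o(n)$.

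We first prove (a). Fix a profile and let $F(t)=\mathbb E\,v(S_t)$. For $q\le1/4$ and $0\le\ell\le1$, let $z$ be distributed as in Lemma 2.3, and put
$$G(q,\ell)=\frac{\mathbb E\,V(z)}{\mathbb E\,z_1}.$$
With $H(q)=F(1-q)/(1-q)$, we have $G(q,1)=H(q)$ and $G(q,0)=H(2q)$. We must bound $H(1/2)-H(0)=2F(1/2)-v(N)$.

Apply Lemma 2.3 with $\theta=1-q$. The weights $\theta z_i+\psi(z_i)$ take the values $0$, $2(1-q)\ell$ and $1-q\ell$. Their mean is $1-2q+q\ell=\mathbb E\,z_1\ge1/2$. By homogeneity, whenever the number $\ell'$ below is at most $1$,
$$G(q,\ell)\le G(q,\ell')+4\Delta(x),\qquad\ell'=\frac{2(1-q)\ell}{1-q\ell}\ge\tfrac32\,\ell.$$
The map $\ell\mapsto\ell'$ is continuous and increasing, and it fixes $0$. So for every $k\ge1$, some $\ell_0\le(2/3)^k$ is carried to $1$ in exactly $k$ steps.

The denominator of $G$ is at least $1/2$, and $|G|\le n$. The Lipschitz property therefore gives $|G(q,\ell_0)-G(q,0)|\le4nq\ell_0$, and likewise $|H(q)-H(0)|\le4nq$. Hence
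$$H(2q)\le H(q)+4k\,\Delta(x)+4nq\,(2/3)^k.$$
Sum this over $q=2^{-2},\dots,2^{-k-1}$, compare $H(2^{-k-1})$ with $H(0)$, and take the supremum over profiles. We obtain
$$K\le4k^2\Delta(x)+4n\,(2/3)^k.$$
The choice $k=\lceil\log_{3/2}(8n/K)\rceil=O(L)$ proves (a).

For (b) we need two lemmas. The first says that random weights gain the planner little, and that the Shapley value can nearly be paid in kind.

**Lemma 2.5** *Under the hypotheses of Proposition 2.4, the following hold at every profile.*

*(i) If the $w_i$ are independent exponential variables of mean $1$, then $\mathbb E\,V(w)\le v(N)+KL$.*

*(ii) There is a lottery $\mu^*$ with $\sum_i(\phi_i-u_i(\mu^*))_+\le KL$.*

To prove this, put $g(t)=F(t)-t\,v(N)$. For $t\ge1/2$, the set $S_{1/2}$ is a thinning of $S_t$ at rate $1/(2t)$. Jensen's inequality gives $F(1/2)\ge F(t)/(2t)$, so $g(t)\le2t\,g(1/2)\le K$.

Next, apply the definition of $K$ to the profile in which all utilities outside $S_t$ are set to zero. This gives $g(t/2)\le(g(t)+K)/2$ for all $t$. By induction over dyadic intervals,
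$$F(t)\le t\,v(N)+K\qquad\text{for all }t\in[0,1]\text{ and all profiles.}\tag{3}$$

For (i), let $c=L-1>0$. Truncating each $w_i$ at $c$ changes $\mathbb E\,V(w)$ by at most $ne^{-c}$. Rounding the truncated weights to $\{0,c\}$, independently and without bias, can only increase the expectation of $V$. So (3) gives
$$\mathbb E\,V(w)\le(1-e^{-c})\,v(N)+cK+ne^{-c}\le v(N)+cK+2ne^{-c}=v(N)+KL.$$

For (ii), fix $\lambda\in[0,1]^n$. By (1), and by (3) applied to the profile $(\lambda_iu_i)$,
$$t\sum_i\lambda_im_i(t)\le\mathbb E\sum_{i\in S_t}\lambda_iu_i(a_{S_t})\le t\,V(\lambda)+K.$$
Also $\sum_i\lambda_im_i(t)-V(\lambda)\le2n$. Therefore
$$\sum_i\lambda_i\phi_i-V(\lambda)\le\int_0^1\min(2n,K/t)\,dt=KL.$$
This says that $\max_\lambda\min_\mu\sum_i\lambda_i(\phi_i-u_i(\mu))\le KL$. The minimax theorem now yields (ii).

The second lemma bounds the effect of one report on everybody else's value. It applies Bessel's inequality to first-level Fourier coefficients, in the standard way [16].

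**Lemma 2.6** *If two profiles differ only in the utility of consumer $i$, their Shapley values satisfy $\sum_{j\ne i}(\phi_j-\phi_j')^2\le\pi^2$.*

Indeed, the two games agree on coalitions without $i$. For $T\subseteq N-i$, let $f(T)=v(T+i)-v'(T+i)$, so that $|f|\le2$. Then
$$\phi_j-\phi_j'=\int_0^1t\,d_j(t)\,dt,\qquad d_j(t)=\mathbb E\,[f(T+j)-f(T-j)],$$
where $T=S_t-i$. The functions $(\mathbf 1[j\in T]-t)/\sqrt{t(1-t)}$ are orthonormal, and their inner products with $f$ are $\sqrt{t(1-t)}\,d_j(t)$. So $\|d(t)\|_2\le2/\sqrt{t(1-t)}$. By Minkowski's inequality, the norm to be bounded is at most $2\int_0^1\sqrt{t/(1-t)}\,dt=\pi$. This proves the lemma.

We can now describe the mechanism. Let $h(y)=\ln(4+y)$.

1. Compute the Shapley value $\phi$ of the reported profile.
2. Draw independent exponential variables $w_i$ of mean $1$, and give consumer $i$ the weight $\omega_i=(4+\phi_i)\,w_i$.
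3. Adopt a lottery $\mu$ maximizing $\sum_i\omega_i\,h(u_i(\mu))$, say the one of least Euclidean norm.
4. Charge consumer $i$ the amount $P_i(\mu)$, where
$$P_i(\nu)=\max_{\nu'}W_i(\nu')-W_i(\nu),\qquad W_i(\nu)=\sum_{j\ne i}\omega_j\,h(u_j(\nu)).$$

That is, the consumers engage in Nash bargaining, with bargaining powers that are noisy functions of their Shapley values. Measuring externalities in logarithmic utilities is a device of Cole, Gkatzelis and Goel [4]. Using noise to limit what a report can manipulate goes back to McSherry and Talwar [14].

The charges are nonnegative, so there is no deficit. Fix the true profile $u$. Unless we say otherwise, expectations refer to truthful play. Put $e_i=u_i(\mu)-\phi_i$ and $\varepsilon_i=(\mathbb E\,[w_ie_i^2])^{1/2}$.

*The lottery is nearly fair.* On $[-1,1]$ we have $1/5\le h'\le1/3$ and $h''\le-1/25$. Also $(4+\phi_i)h'(\phi_i)=1$. Hence, for $y\in[-1,1]$,
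$$-\tfrac53(\phi_i-y)_+\le(4+\phi_i)\,\big(h(y)-h(\phi_i)\big)\le(y-\phi_i)-\tfrac3{50}(y-\phi_i)^2.$$
In step 3, $\mu$ does at least as well as the lottery $\mu^*$ of Lemma 2.5. So
$$\sum_iw_ie_i-\tfrac3{50}\sum_iw_ie_i^2\ge-\tfrac53\sum_iw_i\,(\phi_i-u_i(\mu^*))_+.$$
By that lemma, the right side has mean at least $-\frac53KL$, and $\mathbb E\sum_iw_ie_i\le\mathbb E\,V(w)-v(N)\le KL$. It follows that $\sum_i\varepsilon_i^2\le45KL$, and so
$$\sum_i\varepsilon_i\le\sqrt{45\,nKL}.\tag{4}$$

*The charges are small.* Fix $\omega_{-i}$, and let $y(s)$ be the value of $u_i(\mu)$ when $\omega_i=s>0$. The function
$$\Psi(s)=\max_\nu\,[W_i(\nu)+s\,h(u_i(\nu))]$$
is convex and Lipschitz, with subgradient $h(y(s))$. The charge to consumer $i$ is therefore
$$\Psi(0)-\Psi(s)+s\,h(y(s))=s\,h(y(s))-\int_0^sh(y(s'))\,ds'.$$
Since $s=\omega_i$ is exponential with mean $4+\phi_i$, the integral has expectation $(4+\phi_i)\,\mathbb E\,h(y(s))$. Using $\mathbb E\,w_i=1$ and averaging over $\omega_{-i}$, we get
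$$p_i=(4+\phi_i)\,\mathbb E\big[(w_i-1)\big(h(u_i(\mu))-h(\phi_i)\big)\big]\le\tfrac53\,\mathbb E\,[(1+w_i)|e_i|].$$
Thus $|U_i-\phi_i|\le\mathbb E|e_i|+p_i\le3\,\mathbb E\,[(1+w_i)|e_i|]$.

Let $\tau=K/n$. The event $w_i<\tau$ contributes at most $4\tau$ to the last expectation. On the complementary event we use the Cauchy–Schwarz inequality and the bound
$$\mathbb E\,[(1+w_i)^2/w_i\,;\ w_i\ge\tau]\le\ln(1/\tau)+4\le3L.$$
Together with (4) and $K\le n$, this gives
$$\sum_i|U_i-\phi_i|\le12K+3\sqrt{3L}\sum_i\varepsilon_i=O(L\sqrt{nK}).\tag{5}$$

*Lying gains little.* The function $P_i$ depends only on the other consumers' reports and weights. So, given $\omega_{-i}$, no report can earn consumer $i$ more than
$$B(\omega_{-i})=\max_\nu\,[u_i(\nu)-P_i(\nu)].$$

We claim that $B\le y(s)$ for every $s>5$. Let $\nu$ attain $B$, and let $\mu$ be the truthful lottery when $\omega_i=s$. The optimality of each gives
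$$u_i(\nu)-y(s)\ \ge\ P_i(\nu)-P_i(\mu)\ \ge\ s\,\big[h(u_i(\nu))-h(y(s))\big].$$
Since $sh'>1$ on $[-1,1]$, this forces $u_i(\nu)\le y(s)$. As $P_i\ge0$, the claim follows.

When $w_i\ge2$ we have $\omega_i\ge6$, and hence $e_i\ge B-\phi_i$. Moreover, $w_i$ is independent of $B$, and $\mathbb E\,[w_i\,;\,w_i\ge2]=3e^{-2}>2/5$. So
$$\mathbb E\,\big[(B-\phi_i)_+^2\big]\le\tfrac52\,\varepsilon_i^2.\tag{6}$$

A lie also changes the *distribution* of $\omega_{-i}$, by moving each $\phi_j$ to some $\phi_j'$. Put $\gamma_j=(\phi_j'-\phi_j)/(4+\phi_j)$. Then $|\gamma_j|\le2/3$, and Lemma 2.6 gives $\sum_{j\ne i}\gamma_j^2\le\pi^2/9$.

Let $\Lambda$ be the density of the new distribution of $\omega_{-i}$ with respect to the truthful one. Integrating the exponential densities gives
$$\mathbb E\,\Lambda^2=\prod_{j\ne i}\frac1{1-\gamma_j^2}\le\exp\Big(\tfrac95\sum_{j\ne i}\gamma_j^2\Big)\le e^{\pi^2/5}<9.$$
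By (6) and the Cauchy–Schwarz inequality, the expected payoff from any lie is at most
$$\phi_i+\mathbb E\,[\Lambda\,(B-\phi_i)_+]\le\phi_i+5\varepsilon_i.$$
Hence $r_i\le5\varepsilon_i+|U_i-\phi_i|$. Summing over $i$ and using (4) and (5) completes the proof of Proposition 2.4.

## 3 Discussion

The Shapley value is usually defended by its axioms. We have given a defense in terms of incentives. In symmetric surveys it is, up to a constant, the easiest admissible rule to deliver. In scalable transactions it can be delivered with vanishing defect per person whenever any admissible rule can.

The results have limits.

* They concern private values, where a person's information is her own utility. The recommendation and collaborative filtering games of [13], in which one person's knowledge informs another's choices, are not covered.
* The errors are summed over consumers, so a few individuals may be treated badly or strongly tempted.
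* The lower bounds concern rules that leave all of $v(N)$ to the consumers. They do not apply if a vendor may keep the Clarke taxes.
* We have made no attempt at computational efficiency in Proposition 2.4.

For general transactions our mechanism is only approximately truthful, and a square root separates our upper and lower bounds. We do not know whether either weakness is necessary.
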